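\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\providecommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\sph}{\mathcal{S}^{d-1}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}{\mathsf{op}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\At}{\widetilde{A}}
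\newcommand{\bydef}{\coloneqq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\title{A Short Proof of the Equivalence Principle for\\ Random Inner-Product Kernel Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the matrix obtained by applying a nonlinear function to the pairwise inner products of $n$ independent uniform points on the unit sphere of $\R^d$. Lu and Yau proved that, when $n/d^\ell \to \kappa$ for an integer $\ell$, its spectrum converges to the free additive convolution of a Marchenko-Pastur law and a semicircle law. We give a short proof of their theorem, including its rate of convergence and its extensions to general kernels and to Gaussian data.

The proof rests on one observation. The resolvent entry $G_{11}$ depends only weakly on each data point other than the first, and the first can be frozen by a rotation. The Efron-Stein inequality then gives $\Var(G_{11}) = \OO(1/n)$, and the self-consistent equation follows from a covariance computation. The argument needs no relation between $n$ and $d$. For polynomial kernels it yields a deterministic approximation of the Stieltjes transform with error $\OO(n^{-1/2})$, uniformly in the dimension.
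\end{abstract}

\tableofcontents

\section{Introduction}

Draw $n$ points $\vx_1, \ldots, \vx_n$ independently from the uniform distribution on the unit sphere $\sph \subset \R^d$. A function $f_d: \R \to \R$ then defines the $n \times n$ kernel matrix
\begin{equation}\label{eq:A}
A_{ij} \bydef \begin{cases} \frac{1}{\sqrt n}\, f_d(\sqrt d\, \vx_i\tran \vx_j) & \text{if } i \neq j,\\ 0 & \text{if } i = j. \end{cases}
\end{equation}
We are interested in its empirical spectral distribution (ESD) when $n$ grows like $d^\ell$ for a positive integer $\ell$.

Matrices of this form arise in kernel methods and in covariance thresholding. Cheng and Singer \cite{CS} found the limiting ESD for $\ell = 1$. Lu and Yau \cite{LY} found it for every $\ell$, in the form of an \emph{equivalence principle}: $A$ has the same limiting ESD as a linear combination of a shifted Wishart matrix and an independent matrix from the Gaussian orthogonal ensemble (GOE). The difficulty is that a row of $A$ is not independent of the complementary minor. Most of the work in \cite{LY} goes into the concentration of the quadratic form that couples the two in Schur's complement formula.

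This paper gives a proof in which that concentration estimate is not needed. We bound the variance of a diagonal entry of the resolvent directly, using rotational invariance and the Efron-Stein inequality. After that we only have to compute the \emph{mean} of the quadratic form, and the addition theorem for spherical harmonics gives it exactly. All polynomial degrees, whether below, at or above $\ell$, are handled by the same computation. As a by-product we obtain a law that holds for all $n$ and $d$ (Proposition~\ref{prop:finite}).

Section~\ref{sec:results} states the results and reduces general kernels to polynomial ones. Section~\ref{sec:related} compares the argument with earlier proofs. The main theorem is proved in Section~\ref{sec:proof} and transferred to Gaussian data in Section~\ref{sec:gaussian}. Section~\ref{sec:summary} comments on the scope of the method. The appendices state the textbook results that we use and prove four elementary lemmas. No result of \cite{LY} is assumed.

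\subsection{Notation}

\emph{Parameters}: We take $n \ge 2$ and $d \ge 3$. The open upper half-plane is $\CC_+$. The spectral parameter $z = E + \mathrm{i}\eta$ satisfies $\abs{E} \le \tau^{-1}$ and $\tau \le \eta \le \tau^{-1}$, where $\tau > 0$ is fixed but arbitrary.

\emph{Probability distributions}: We set $\xi \bydef \sqrt d\, \vx_1\tran \vx_2$ and write $w_d$ for its density. The standard normal density is $w$. The orthonormal polynomials of $w_d$ and $w$, with positive leading coefficients, are the Gegenbauer polynomials $q_k$ (which depend on $d$) and the Hermite polynomials $h_k$. The symbol $\EE_n$ means expectation over $\vx_n$ alone. For complex $Z$, $\Var(Z) \bydef \EE\abs{Z - \EE Z}^2$ and $\norm{Z}_{L^p} \bydef (\EE \abs{Z}^p)^{1/p}$.

\emph{Order notation}: The positive constants $C, c$ and those implicit in $\OO(\cdot)$ depend only on $\tau$ and on $L, \mu_0, \ldots, \mu_L$ in \eqref{eq:f}. Where the scaling \eqref{eq:scaling} is assumed, they may also depend on the constants appearing in it.

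\emph{Vectors and matrices}: The Euclidean, operator and Frobenius norms are $\norm{\cdot}$, $\norm{\cdot}_\op$ and $\norm{\cdot}_\fro$. For a real symmetric $n \times n$ matrix $M$, the Stieltjes transform of its ESD is $s_M(z) \bydef \frac1n \tr (M - zI)^{-1}$. We often use $\norm{(M - zI)^{-1}}_\op \le 1/\eta$. GOE matrices are normalized to have off-diagonal variance $1/n$.

\section{The Equivalence Principle}
\label{sec:results}

\subsection{Polynomial Kernels}

Fix $L \ge 1$ and real numbers $\mu_0, \ldots, \mu_L$, and let
\begin{equation}\label{eq:f}
f_d = \sum_{k=0}^L \mu_k q_k, \qquad \text{so that} \qquad A = \sum_{k=0}^L \mu_k A_k,
\end{equation}
where $A_k$ is the matrix \eqref{eq:A} with kernel $q_k$. The scaling of interest is
\begin{equation}\label{eq:scaling}
n/d^\ell = \kappa + \OO(d^{-1/2}),
\end{equation}
for a fixed $\kappa > 0$ and a fixed integer $1 \le \ell \le L$. The Gaussian counterpart of $A$ is
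\[
B \bydef \frac{\mu_\ell}{\sqrt{nN}}\,(W\tran W - N I) + \sum_{\ell < k \le L} \mu_k B_k .
\]
Here $N = d^\ell/\ell! + o(d^\ell)$, the $N \times n$ matrix $W$ has i.i.d.\ standard normal entries, the $B_k$ are GOE matrices, and all these matrices are independent. The following is the main result of \cite{LY} (Theorem~1 there).

\begin{theorem}[Lu and Yau]\label{thm:main}
Assume \eqref{eq:f} and \eqref{eq:scaling}. Put $\gamma_a \bydef \mu_\ell^2$, $\gamma_b \bydef \mu_\ell \sqrt{\ell!\,\kappa}$ and $\gamma_c \bydef \sum_{\ell < k \le L} \mu_k^2$. The equation
\begin{equation}\label{eq:m}
m\Big(z + \frac{\gamma_a m}{1 + \gamma_b m} + \gamma_c m\Big) + 1 = 0
\end{equation}
has exactly one solution $m = m(z)$ in $\CC_+$. Both $s_A(z)$ and $s_B(z)$ converge to $m(z)$ almost surely as $d \to \infty$. Given $\varepsilon, D > 0$, the bound
\begin{equation}\label{eq:rate}
\PP\big(\abs{s_A(z) - m(z)} \ge d^{-1/2 + \varepsilon}\big) \le d^{-D}
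\end{equation}
holds once $d$ is large enough.
\end{theorem}

Our proof also gives a statement that involves no limit. Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$, and define
\begin{equation}\label{eq:F}
t_k \bydef \mu_k \sqrt{n/N_k}, \qquad F_{n,d}(\zeta) \bydef \sum_{k=0}^L \frac{\mu_k^2\, \zeta}{1 + t_k \zeta}.
\end{equation}

\begin{proposition}\label{prop:finite}
Assume \eqref{eq:f}, and let $m_{n,d}(z)$ be the unique solution in $\CC_+$ of $1/m + z + F_{n,d}(m) = 0$. For all $n \ge 2$, $d \ge 3$ and $r > 0$,
\[
\PP\Big(\abs{s_A(z) - m_{n,d}(z)} \ge \frac{C + r}{\sqrt n}\Big) \le 4 e^{-\eta^2 r^2/16}.
\]
\end{proposition}

\begin{remark}
The equation for $m_{n,d}$ appears in \cite[Section 2.2]{LY} as a heuristic, obtained by treating the spherical harmonics as independent variables. Under \eqref{eq:scaling}, Proposition~\ref{prop:finite} shows that it is accurate to order $d^{-\ell/2}$, compared with $d^{-1/2}$ in \eqref{eq:rate}.
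\end{remark}

\subsection{A Heuristic Explanation of the Proof}

Let $G \bydef (A - zI)^{-1}$, and regard $G_{11}$ as a function of the $n$ data points. Deleting a point $\vx_j$ with $j \neq 1$ changes $G_{11}$ by $G_{1j}^2/G_{jj}$. Since $\sum_j \abs{G_{1j}}^2 \le \eta^{-2}$, this change is typically of order $1/n$. Together these points should therefore contribute a variance of order $n \cdot n^{-2} = 1/n$. This reasoning says nothing about $\vx_1$, whose influence is the quantity that a concentration estimate for quadratic forms would control. On the sphere, however, we can rotate all the data so that $\vx_1$ is the north pole. The matrix does not change, and $\vx_1$ is no longer random. Lemma~\ref{lemma:variance} makes this precise.

\subsection{General Nonlinear Kernels}

For kernels that are not polynomials we keep the hypotheses of \cite[Theorem 2]{LY}.

\begin{assumption}\label{ass:f}
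There are real numbers $(\mu_k)_{k \ge 0}$ with $\sigma^2 \bydef \sum_k \mu_k^2 < \infty$ such that, as $d \to \infty$,
\[
\text{(a)}\ \int f_d\, h_k\, w \to \mu_k \ \text{ for each } k, \qquad
\text{(b)}\ \int f_d^2\, w \to \sigma^2, \qquad
\text{(c)}\ \int f_d^2\, \abs{w - w_d} \to 0.
\]
\end{assumption}

\begin{theorem}[Lu and Yau]\label{thm:general}
Under Assumption~\ref{ass:f} and \eqref{eq:scaling}, $s_A(z)$ converges almost surely to the solution $m(z) \in \CC_+$ of \eqref{eq:m}, where now $\gamma_c = \sigma^2 - \sum_{k \le \ell} \mu_k^2$.
\end{theorem}

\begin{proof}
We approximate $f_d$ by a polynomial, as in \cite{CS,LY}. Fix $L > \ell$, put $\delta \bydef (\sum_{k \ge L} \mu_k^2)^{1/2}$, and let
\[
p \bydef \sum_{k < L} \mu_k h_k + \delta h_L, \qquad p_d \bydef \sum_{k<L} \mu_k q_k + \delta q_L.
\]
By (a) and (b), $\int (f_d - p)^2 w \to 2\delta^2 - 2\delta\mu_L \le 4\delta^2$. Replacing $w$ by $w_d$ changes this integral by at most $2\int (f_d^2 + p^2)\abs{w - w_d}$, which tends to zero by (c) and Lemma~\ref{lemma:densities}. That lemma also gives $\int (p - p_d)^2 w_d \to 0$. Hence
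\[
\limsup_{d \to \infty} \int (f_d - p_d)^2\, w_d \le 4\delta^2 .
\]
Let $\widehat A$ be the matrix with kernel $p_d$. Its constants $\gamma_a, \gamma_b, \gamma_c$ are those of the present theorem, so $\EE s_{\widehat A}(z) \to m(z)$ by Theorem~\ref{thm:main} and bounded convergence. Lemma~\ref{lemma:stieltjes}(b) now gives $\limsup_d \abs{\EE s_A(z) - m(z)} \le 2\delta/\eta^2$. Letting $L \to \infty$, we get $\EE s_A(z) \to m(z)$. Lemma~\ref{lemma:stieltjes}(a) and the Borel-Cantelli lemma finish the proof.
\end{proof}

\section{Related Work}
\label{sec:related}

\emph{The linear regime}: The expansion of the kernel in orthogonal polynomials, and the $L^2$ approximation of general kernels, are due to Cheng and Singer \cite{CS}. Do and Vu \cite{DV} treated other data distributions, and Fan and Montanari \cite{FM} identified the limit as a free convolution.

\emph{Proofs in the polynomial regime}: We know of two earlier proofs of the equivalence principle. Lu and Yau \cite{LY} split each data vector into its components along and orthogonal to $\vx_n$. An expansion formula for Gegenbauer polynomials, proved by induction, then writes the minor of $A$ as a kernel matrix in dimension $d-1$, plus a rank-one matrix, plus five error matrices. The errors are controlled by large deviation estimates and by bounds on $\norm{A_k}_\op$, which come from the matrix Bernstein inequality and the moment method. Dubova, Lu, McKenna and Yau \cite{DLMY} replace $A$ by a Gram-type matrix of multilinear monomials and analyze a block linearization of it by means of partial Ward inequalities. Their theorem also covers data with general i.i.d.\ coordinates, which ours does not. Lemma~\ref{lemma:variance} and Proposition~\ref{prop:equation} below take the place of all these steps. Extreme eigenvalues, which we do not consider, are studied by Kogan, Nandy and Huang \cite{KNH}.

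\emph{Concentration of quadratic forms}: For the single component $A_\ell$, Misiakiewicz \cite{Mis} and Xiao et al.\ \cite{XHMLP} obtain the Marchenko-Pastur law by proving that quadratic forms in spherical harmonics concentrate, a criterion of the type given by Bai and Zhou \cite{BZ}. Recent work on dependent features includes the tensor models of Cheng and Mikulincer \cite{CM} and the local laws of Fan, Ma, Paquette and Wang \cite{FMPW}. We use only a fourth moment bound for \emph{linear} forms. As recalled in \cite{FMPW}, such bounds do not by themselves imply the Marchenko-Pastur law. Here the missing information is supplied by symmetry.

\emph{Borrowed techniques}: Deriving an equation for an expected Stieltjes transform from variance bounds is a classical method; see Pastur and Shcherbina \cite{PS}. The matrix $\Sigma$ of Section~\ref{sec:variance} also appears in the norm bounds of Kaushik, Romberg and Muthukumar \cite{KRM}. The stability argument, by imaginary parts and Cauchy-Schwarz, is standard, and a version of it is in \cite{LY}. The treatment of $B$, the choice of $p_d$ above, and the coupling in Section~\ref{sec:gaussian} follow \cite{LY}. To our knowledge, the use of symmetry in Lemma~\ref{lemma:variance} and the uniform estimate of Proposition~\ref{prop:finite} are new for this model.

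\section{Proof of the Main Result}
\label{sec:proof}

In this section $f_d$ is the polynomial \eqref{eq:f}. The scaling \eqref{eq:scaling} is not used before Section~\ref{sec:conclusion}.

\subsection{Outline of the Proof}

Let $G \bydef (A - zI)^{-1}$ and $s \bydef \EE s_A(z)$. The data points are exchangeable, so $s = \EE G_{ii}$ for every $i$. We first show that $\Var(G_{ii}) = \OO(1/n)$. We then deduce that the deterministic number $s$ nearly solves the equation for $m_{n,d}$. Stability of that equation and McDiarmid's inequality give the theorem.

Both steps separate the last data point from the others. Write
\[
A = \begin{pmatrix} \At & \va \\ \va\tran & 0 \end{pmatrix}, \qquad
A_k = \begin{pmatrix} \At_k & \va_k \\ \va_k\tran & 0 \end{pmatrix}, \qquad
R \bydef (\At - zI)^{-1}.
\]
Let $G^{[j]}$ be the resolvent of $A$ with row and column $j$ deleted, padded with zeros in that row and column so that it is again $n \times n$. It does not depend on $\vx_j$. Schur's formula for the inverse of a block matrix reads
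\begin{equation}\label{eq:schur}
G = G^{[n]} + G_{nn}\, \vv \vv\tran, \qquad \vv \bydef \begin{pmatrix} -R\va \\ 1 \end{pmatrix}.
\end{equation}
The same formula holds for any index $j$. Thus $G - G^{[j]}$ has rank one and norm at most $2/\eta$, and
\begin{equation}\label{eq:trace}
\big\lvert \tr[(G - G^{[j]}) M] \big\rvert \le \frac{2}{\eta} \norm{M}_\op \qquad \text{for every } n \times n \text{ matrix } M.
\end{equation}
These two facts hold for any real symmetric matrix $A$.

Finally, let $\mathcal{H}_L$ be the complex span of the spherical harmonics of degree at most $L$. Lemma~\ref{lemma:hyper} states that
\begin{equation}\label{eq:hyper}
\EE \abs{P(\vx_n)}^4 \le C \big(\EE \abs{P(\vx_n)}^2\big)^2 \qquad \text{for all } P \in \mathcal{H}_L.
\end{equation}
By the addition theorem \eqref{eq:addition}, $\mathcal{H}_L$ contains $\vy \mapsto q_k(\sqrt d\, \vx\tran \vy)$ for each $\vx \in \sph$ and $k \le L$. Since $\EE q_k(\xi)^2 = 1$ and $\EE f_d(\xi)^2 = \sum_k \mu_k^2$, it follows that
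\begin{equation}\label{eq:fourth}
\EE\, q_k(\xi)^4 \le C, \qquad \EE f_d(\xi)^4 \le C.
\end{equation}

\subsection{Schur Complement: the Variance of a Diagonal Entry}
\label{sec:variance}

\begin{lemma}\label{lemma:variance}
For every $i$, we have $\Var(G_{ii}) \le C/n$.
\end{lemma}

\begin{proof}
It suffices to take $i = 1$. Applying one rotation to all the data points leaves $A$ unchanged and preserves the law of $(\vx_2, \ldots, \vx_n)$. So $\vx \mapsto \EE[G_{11} \mid \vx_1 = \vx]$ is rotation invariant, hence constant, and
\[
\Var(G_{11}) = \EE \Var(G_{11} \mid \vx_1).
\]
Apply the Efron-Stein inequality \eqref{eq:ES} to $\vx_2, \ldots, \vx_n$, with $\vx_1$ held fixed. This gives
\begin{equation}\label{eq:var1}
\Var(G_{11}) \le \sum_{j = 2}^n \EE \abs{G_{11} - G^{[j]}_{11}}^2
= \sum_{i = 1}^{n-1} \EE \abs{G_{ii} - G^{[n]}_{ii}}^2
\le \frac{1}{\eta^2} \sum_{i=1}^{n-1} \EE \abs{(R\va)_i}^4 .
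\end{equation}
The equality holds because $\EE\abs{G_{ii} - G^{[j]}_{ii}}^2$ is the same for all $i \neq j$. The last step is \eqref{eq:schur}.

Define $\Sigma \bydef n\, \EE_n[\va\va\tran]$. As a function of $\vx_n$, the entry $(R\va)_i$ belongs to $\mathcal{H}_L$, and $\EE_n \abs{(R\va)_i}^2 = (R\Sigma R^*)_{ii}/n$. By \eqref{eq:hyper} and \eqref{eq:var1},
\begin{equation}\label{eq:var2}
\Var(G_{11}) \le \frac{C}{n^2} \sum_{i=1}^{n-1} \EE \big[(R \Sigma R^*)_{ii}^2\big] \le \frac{C}{n^2}\, \EE \norm{R\Sigma R^*}_\fro^2 .
\end{equation}

To bound the right-hand side, we compare $\Sigma$ with its empirical version $\At^2$. Write $K_{ij} \bydef f_d(\sqrt d\, \vx_i\tran\vx_j)$. For $i, j < n$, possibly equal,
\[
\Sigma_{ij} = \EE_n[K_{in} K_{nj}], \qquad (\At^2)_{ij} = \frac1n \sum_{p < n,\ p \neq i,j} K_{ip} K_{pj}.
\]
The sum has $n-2$ or $n-3$ terms. Given $\vx_i$ and $\vx_j$, they are independent with mean $\Sigma_{ij}$. Splitting the mean square error into variance and squared bias, we find
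\[
\EE \big[(\At^2 - \Sigma)_{ij}^2\big] \le \frac1n \EE[K_{in}^2 K_{nj}^2] + \frac{9}{n^2} \EE[\Sigma_{ij}^2] \le \Big(\frac1n + \frac{9}{n^2}\Big) \EE f_d(\xi)^4 \le \frac Cn .
\]
Hence $\EE\norm{\At^2 - \Sigma}_\fro^2 \le Cn$. Also $R\At = I + zR$ has norm at most $1 + \abs{z}/\eta$, so
\[
\norm{R\Sigma R^*}_\fro \le \norm{(R\At)(R\At)^*}_\fro + \eta^{-2}\norm{\At^2 - \Sigma}_\fro \le C\sqrt n + \eta^{-2}\norm{\At^2 - \Sigma}_\fro .
\]
Therefore $\EE\norm{R\Sigma R^*}_\fro^2 \le Cn$, and the lemma follows from \eqref{eq:var2}.
\end{proof}

\subsection{Schur Complement: the Self-Consistent Equation}

\begin{proposition}\label{prop:equation}
For all $n \ge 2$ and $d \ge 3$,
\begin{equation}\label{eq:approx}
\frac1s + z + F_{n,d}(s) = \OO(n^{-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
We first bound the denominators. The expected ESD $\rho$ of $A$ has mean zero and second moment at most $\sum_k \mu_k^2$. By Jensen's inequality,
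\[
\im s = \int \frac{\eta\, \rho(\mathrm{d}\lambda)}{\abs{\lambda - z}^2} \ge \frac{\eta}{\abs{z}^2 + \sum_k \mu_k^2} \ge c.
\]
For real $t$ we have both $\abs{1 + ts} \ge \abs{t} \im s$ and $\abs{1 + ts} = \abs{s}\,\abs{1/s + t} \ge \im s/\abs{s}$. Thus
\begin{equation}\label{eq:denominator}
c \le \abs{s} \le 1/\eta, \qquad \abs{1 + ts} \ge c\,(1 + \abs{t}) \quad \text{for all } t \in \R.
\end{equation}

Now let $u_k \bydef \frac1n \EE \tr(G A_k)$. Taking the expected trace of $I + zG = GA$ gives
\begin{equation}\label{eq:sum}
1 + zs = \sum_{k=0}^L \mu_k u_k .
\end{equation}
By exchangeability and \eqref{eq:schur},
\[
u_k = \EE (GA_k)_{nn} = -\EE\big[G_{nn}\, \va\tran R\, \va_k\big].
\]
Cauchy-Schwarz gives $\norm{\va}^4 \le n\sum_i A_{in}^4$, so $\EE\norm{\va}^4 \le C$ by \eqref{eq:fourth}, and likewise $\EE \norm{\va_k}^4 \le C$. Since $\abs{\va\tran R\, \va_k} \le \norm{\va}\norm{\va_k}/\eta$, we get $\EE\abs{\va\tran R\,\va_k}^2 \le C$. By Lemma~\ref{lemma:variance} and Cauchy-Schwarz, we may therefore replace $G_{nn}$ by its mean:
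\begin{equation}\label{eq:factor}
u_k = -s\, \EE\big[\va\tran R\, \va_k\big] + \OO(n^{-1/2}).
\end{equation}

By the reproducing property \eqref{eq:reproducing}, the $(i,j)$ entry of $n\,\EE_n[\va_k \va\tran]$ is $\mu_k N_k^{-1/2} q_k(\sqrt d\, \vx_i\tran\vx_j)$. This equals $t_k (A_k)_{ij}$ if $i \ne j$. It equals $\mu_k$ if $i = j$, because $q_k(\sqrt d) = \sqrt{N_k}$. In other words, $n\,\EE_n[\va_k\va\tran] = \mu_k I + t_k \At_k$, and so
\begin{equation}\label{eq:mean}
\EE\big[\va\tran R\, \va_k\big] = \frac1n \EE \tr\big[G^{[n]}(\mu_k I + t_k A_k)\big] = \mu_k s + t_k u_k + \OO\Big(\frac{1 + \abs{t_k}}{\sqrt n}\Big).
\end{equation}
In the last step we replaced $G^{[n]}$ by $G$, using \eqref{eq:trace} and the crude bound $\EE\norm{A_k}_\op \le (\EE\norm{A_k}_\fro^2)^{1/2} \le \sqrt n$.

Combining \eqref{eq:factor} and \eqref{eq:mean}, we get $(1 + t_k s)\, u_k = -\mu_k s^2 + \OO\big((1 + \abs{t_k})\, n^{-1/2}\big)$. By \eqref{eq:denominator},
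\[
u_k = -\frac{\mu_k s^2}{1 + t_k s} + \OO(n^{-1/2}),
\]
however large $\abs{t_k}$ is. Insert this into \eqref{eq:sum} and divide by $s$ to obtain \eqref{eq:approx}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
By \eqref{eq:approx} and Lemma~\ref{lemma:stability}, $m_{n,d}(z)$ is well defined and $\abs{s - m_{n,d}(z)} \le C/\sqrt n$. Now apply Lemma~\ref{lemma:stieltjes}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:conclusion}

Let $F(\zeta) \bydef \gamma_a \zeta/(1 + \gamma_b \zeta) + \gamma_c \zeta$. Equation \eqref{eq:m} says that $1/m + z + F(m) = 0$, so it has a unique solution in $\CC_+$ by Lemma~\ref{lemma:stability}.

\emph{The matrix $A$}: We compare $F_{n,d}(s)$ with $F(s)$ term by term, using \eqref{eq:scaling}, \eqref{eq:denominator} and $N_k = \frac{d^k}{k!}(1 + \OO(1/d))$. For $k < \ell$, the $k$th term of $F_{n,d}(s)$ has modulus at most $C\abs{\mu_k}\sqrt{N_k/n} = \OO(d^{-1/2})$. For the other terms, note that $t_\ell = \gamma_b + \OO(d^{-1/2})$, that $t_k = \OO(d^{-1/2})$ for $k > \ell$, and that $t \mapsto s/(1 + ts)$ is $C$-Lipschitz on $\R$. Hence $F_{n,d}(s) = F(s) + \OO(d^{-1/2})$. Since $n \ge cd$, \eqref{eq:approx} and Lemma~\ref{lemma:stability} give
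\begin{equation}\label{eq:bias}
\abs{\EE s_A(z) - m(z)} \le C d^{-1/2}.
\end{equation}
For large $d$ the right-hand side is below $\frac12 d^{-1/2+\varepsilon}$. Lemma~\ref{lemma:stieltjes}(a) then bounds the probability in \eqref{eq:rate} by $4\exp(-c\, d^{2\varepsilon})$. This proves \eqref{eq:rate}, and almost sure convergence follows by Borel-Cantelli.

\emph{The matrix $B$}: This part concerns only Gaussian matrices, and it follows from two classical theorems.
\begin{enumerate}
\item[(i)] (Marchenko and Pastur \cite{MP}; see \cite[Chapter 3]{BS}.) If $n/N \to y \in (0,\infty)$, the ESD of $W\tran W/N$ converges weakly almost surely to a law whose Stieltjes transform satisfies $-1/m_{\mathrm{MP}}(\zeta) = \zeta - 1/(1 + y\, m_{\mathrm{MP}}(\zeta))$ for $\zeta \notin \R$.
\item[(ii)] (Pastur \cite{Pas}; see \cite[Chapter 2]{PS}.) Suppose that the ESD of a real symmetric matrix $M$ converges weakly almost surely to a deterministic law with Stieltjes transform $m_0$. If $H$ is an independent GOE matrix and $\gamma \ge 0$, then $s_{M + \sqrt\gamma H}(z)$ converges almost surely to a number $m \in \CC_+$ with $m = m_0(z + \gamma m)$.
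\end{enumerate}
We have $B = M + \sqrt{\gamma_c}\, H$ with $M = \mu_\ell\sqrt{N/n}\,(W\tran W/N - I)$, and $y = \ell!\,\kappa$. If $b \bydef \mu_\ell/\sqrt y \neq 0$, then (i) gives $m_0(z) = b^{-1} m_{\mathrm{MP}}(1 + z/b)$. As $yb^2 = \gamma_a$ and $yb = \gamma_b$, this means that
\[
-\frac{1}{m_0(z)} = z + \frac{\gamma_a m_0(z)}{1 + \gamma_b m_0(z)} \qquad \text{on } \CC_+.
\]
The same identity holds if $\mu_\ell = 0$, since then $m_0(z) = -1/z$. Evaluating it at $z + \gamma_c m$ shows that the limit $m$ in (ii) solves \eqref{eq:m}. \qed

\section{The Isotropic Gaussian Model}
\label{sec:gaussian}

Let $J$ be the matrix \eqref{eq:A} built from independent vectors $\vg_i \sim \mathcal{N}(0, I_d/d)$ in place of the $\vx_i$, and let $\breve w_d$ be the density of $\sqrt d\, \vg_1\tran\vg_2$. The corresponding limit theorems of \cite[Section 5]{LY} follow from an entrywise $L^2$ comparison.

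\begin{theorem}[Lu and Yau]
The conclusions of Theorem~\ref{thm:main} about $s_A$, including \eqref{eq:rate}, hold for $s_J$. So does Theorem~\ref{thm:general}, if $w_d$ is replaced by $\breve w_d$ in Assumption~\ref{ass:f}.
\end{theorem}

\begin{proof}
Write $\vg_i = \nu_i \vx_i$, where $\nu_i = \norm{\vg_i}$ is independent of the uniform direction $\vx_i$. For the kernel \eqref{eq:f}, Lemma~\ref{lemma:densities} shows that $f_d(x) = \sum_{k \le L} c_k x^k$ with $c_k = \OO(1)$, and that the moments of $\xi$ are bounded in $d$. We have
\[
\sqrt n\,(J_{12} - A_{12}) = \sum_{k \le L} c_k\, \xi^k \big((\nu_1\nu_2)^k - 1\big).
\]
Since $\abs{r - 1} \le \abs{r^2 - 1}$ for $r \ge 0$, formula \eqref{eq:radial} gives
\[
\EE\big((\nu_1\nu_2)^k - 1\big)^2 \le (\EE\nu_1^{4k})^2 - 2(\EE\nu_1^{2k})^2 + 1 = \OO(1/d).
\]
By Lemma~\ref{lemma:stieltjes}(b), $\EE s_J(z) - \EE s_A(z) = \OO(d^{-1/2})$. So \eqref{eq:bias} holds for $J$, and Lemma~\ref{lemma:stieltjes}(a) gives the first claim as before. For the second claim, repeat the proof of Theorem~\ref{thm:general} with $J$ and $\breve w_d$ in place of $A$ and $w_d$.
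\end{proof}

\section{Summary and Discussions}
\label{sec:summary}

The proof of Proposition~\ref{prop:finite} uses three properties of the sphere: a transitive group of symmetries, the addition theorem, and the fourth moment bound \eqref{eq:hyper}. The cube $\{\pm d^{-1/2}\}^d$ with $d \ge L$ has all three, with sign changes, Walsh characters and Bonami's inequality in the corresponding roles. Proposition~\ref{prop:finite} and Theorem~\ref{thm:main} therefore hold there with the same proof, where $N_k = \binom dk$ and the $q_k$ are the normalized Krawtchouk polynomials.

Without symmetry, $\EE[G_{11} \mid \vx_1]$ need not be constant, and its fluctuations would require a separate estimate. We have also kept $\eta$ bounded away from zero, so the argument gives no information about individual eigenvalues.

\appendix

\section{Gegenbauer Polynomials and Spherical Harmonics}

We use the following textbook facts \cite[Chapter 1]{DX}. A spherical harmonic of degree $k$ is the restriction to $\sph$ of a homogeneous harmonic polynomial of degree $k$. These functions form a space of dimension
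\[
N_k = \frac{2k + d - 2}{k + d - 2}\binom{k + d - 2}{k} = \frac{d^k}{k!}\big(1 + \OO(1/d)\big),
\]
and the spaces of different degrees are orthogonal under the uniform probability measure. If $(Y_{k,a})_{a \le N_k}$ is a real orthonormal basis in degree $k$, the addition theorem states that, for $\vx, \vy \in \sph$,
\begin{equation}\label{eq:addition}
q_k(\sqrt d\, \vx\tran\vy) = \frac{1}{\sqrt{N_k}} \sum_{a=1}^{N_k} Y_{k,a}(\vx) Y_{k,a}(\vy), \qquad q_k(\sqrt d) = \sqrt{N_k}.
\end{equation}
Let $f_d$ be as in \eqref{eq:f} and let $\vy$ be uniform on $\sph$. By orthonormality, for $k \le L$ and $\vx, \vx' \in \sph$,
\begin{equation}\label{eq:reproducing}
\EE_{\vy}\big[q_k(\sqrt d\, \vx\tran\vy)\, f_d(\sqrt d\, \vy\tran\vx')\big] = \frac{\mu_k}{\sqrt{N_k}}\, q_k(\sqrt d\, \vx\tran\vx').
\end{equation}

In the next two lemmas we write $\vg \sim \mathcal{N}(0, I_d/d)$ as $\vg = \nu\vx$, with $\nu = \norm{\vg}$ independent of the uniform direction $\vx$. Since $d\nu^2$ is a chi-squared variable with $d$ degrees of freedom,
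\begin{equation}\label{eq:radial}
\EE\,\nu^{2j} = \prod_{0 \le i < j} (1 + 2i/d).
\end{equation}

\begin{lemma}\label{lemma:hyper}
Every $P \in \mathcal{H}_L$ satisfies $\norm{P(\vx)}_{L^4} \le 2(L+1)\, 3^{L/2}\, \norm{P(\vx)}_{L^2}$.
\end{lemma}

\begin{proof}
The Gaussian hypercontractive inequality \cite[Chapter 5]{Jan} states that $\norm{Q(\vg)}_{L^4} \le 3^{k/2}\norm{Q(\vg)}_{L^2}$ for every real polynomial $Q$ of degree $k$. If $Q$ is homogeneous, then $\norm{Q(\vg)}_{L^p} = \norm{\nu^k}_{L^p}\norm{Q(\vx)}_{L^p}$. As $\norm{\nu^k}_{L^2} \le \norm{\nu^k}_{L^4}$, we get $\norm{Q(\vx)}_{L^4} \le 3^{k/2}\norm{Q(\vx)}_{L^2}$. Apply this to the harmonic components of the real and imaginary parts of $P$. There are at most $2(L+1)$ of them, and by orthogonality each has $L^2$ norm at most $\norm{P(\vx)}_{L^2}$.
\end{proof}

The following lemma is not used in the proof of Theorem~\ref{thm:main}.

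\begin{lemma}\label{lemma:densities}
As $d \to \infty$, the coefficients of $q_k$ converge to those of $h_k$. Moreover, for every integer $j \ge 0$, both $\int x^{2j}\abs{w_d - w}$ and $\int x^{2j}\abs{\breve w_d - w}$ tend to zero.
\end{lemma}

\begin{proof}
Take $\nu$, $\xi$ and $g \sim \mathcal{N}(0,1)$ independent. Then $\nu\xi$ has density $w$, and $\nu g$ has density $\breve w_d$. By \eqref{eq:radial}, the even moments of $w_d$ and $\breve w_d$ converge to those of $w$. The odd moments vanish. The first claim now follows from the Gram-Schmidt construction. Next,
\[
w_d(x) = \frac{\Gamma(d/2)}{\sqrt{\pi d}\;\Gamma((d-1)/2)}\Big(1 - \frac{x^2}{d}\Big)^{(d-3)/2} \ \text{ for } \abs{x} < \sqrt d, \qquad \breve w_d(x) = \EE\Big[\frac{w(x/\nu)}{\nu}\Big].
\]
Both converge to $w(x)$ for $x \neq 0$. For $w_d$ this is Stirling's formula. For $\breve w_d$, note that $\nu \to 1$ in probability and that $r \mapsto w(x/r)/r$ is bounded and continuous on $(0,\infty)$. By Scheff\'e's lemma, nonnegative functions that converge almost everywhere, and whose integrals converge to the finite integral of the limit, converge in $L^1$. Apply it to $x^{2j} w_d$ and $x^{2j}\breve w_d$.
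\end{proof}

\section{Concentration and Perturbation of Stieltjes Transforms}

Let $Z$ be a bounded function of independent random variables $X_1, \ldots, X_n$. We use two standard inequalities \cite[Theorems 3.1 and 6.2]{BLM}.

\emph{The Efron-Stein inequality}: If each $Z_j$ is a bounded function of the variables other than $X_j$, then
\begin{equation}\label{eq:ES}
\Var(Z) \le \sum_j \EE\abs{Z - Z_j}^2 .
\end{equation}
The complex case follows by adding the inequalities for the real and imaginary parts.

\emph{McDiarmid's inequality}: If $Z$ is real and changes by at most $b$ whenever a single variable is changed, then $\PP(\abs{Z - \EE Z} \ge r) \le 2\exp(-2r^2/(nb^2))$ for $r > 0$.

\begin{lemma}\label{lemma:stieltjes}
(a) Let $A$ be given by \eqref{eq:A}, with any measurable kernel and any independent data vectors in $\R^d$. For $r > 0$,
\[
\PP\big(\abs{s_A(z) - \EE s_A(z)} \ge r\big) \le 4\exp(-n\eta^2r^2/16).
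\]
(b) If $M, M'$ are real symmetric random $n \times n$ matrices with $\EE(M_{ij} - M'_{ij})^2 \le \delta^2/n$ for all $i,j$, then $\abs{\EE s_M(z) - \EE s_{M'}(z)} \le \delta/\eta^2$.
\end{lemma}

\begin{proof}
(a) Changing $\vx_j$ does not affect $G^{[j]}$. By \eqref{eq:trace} with $M = I$, it changes $s_A(z)$ by at most $4/(n\eta)$. Apply McDiarmid's inequality to the real and imaginary parts, at level $r/\sqrt2$.

(b) Let $G, G'$ be the resolvents of $M, M'$. Then
\[
\abs{s_M(z) - s_{M'}(z)} = \frac1n \abs{\tr[G'G(M' - M)]} \le \frac1n \norm{G'G}_\fro \norm{M - M'}_\fro \le \frac{\norm{M - M'}_\fro}{\sqrt n\,\eta^2},
\]
and $\EE\norm{M - M'}_\fro^2 \le n\delta^2$.
\end{proof}

\section{Stability of the Self-Consistent Equation}

\begin{lemma}\label{lemma:stability}
Let $F(\zeta) = \sum_k \alpha_k \zeta/(1 + \beta_k \zeta)$ be a finite sum with $\alpha_k \ge 0$ and $\beta_k \in \R$, and let $z \in \CC_+$ with $\im z = \eta$. There is exactly one $m \in \CC_+$ with $1/m + z + F(m) = 0$. For every $s \in \CC_+$ with $\abs{s} \le 1/\eta$,
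\[
\abs{s - m} \le \frac{4}{\eta^2}\, \Big\lvert \frac1s + z + F(s) \Big\rvert .
\]
\end{lemma}

\begin{proof}
We have $\im F(\zeta) = V(\zeta) \im\zeta$, where $V(\zeta) \bydef \sum_k \alpha_k/\abs{1 + \beta_k\zeta}^2 \ge 0$. The closed disc $U$ with center $\mathrm{i}/(2\eta)$ and radius $1/(2\eta)$ lies in $\CC_+ \cup \{0\}$, so $F$ is continuous on $U$ and $\im(z + F) \ge \eta$ there. Hence $\zeta \mapsto -1/(z + F(\zeta))$ maps $U$ continuously into $U \setminus \{0\}$. Brouwer's fixed point theorem provides a solution $m \in \CC_+$.

Suppose now that $1/m_j + z_j + F(m_j) = 0$ for $j = 1,2$, where $m_j, z_j \in \CC_+$ and $\eta_j \bydef \im z_j$. Then $\abs{m_j} \le 1/\eta_j$, and taking imaginary parts gives
\[
\frac{1}{\abs{m_j}^2} = \frac{\eta_j}{\im m_j} + V_j \ge \eta_j^2 + V_j, \qquad V_j \bydef V(m_j).
\]
Subtracting the two equations, we get
\[
z_1 - z_2 = (m_1 - m_2)\Big[\frac{1}{m_1 m_2} - \sum_k \frac{\alpha_k}{(1 + \beta_k m_1)(1 + \beta_k m_2)}\Big].
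\]
By Cauchy-Schwarz, used twice, the bracket has modulus at least $\sqrt{(\eta_1^2 + V_1)(\eta_2^2 + V_2)} - \sqrt{V_1V_2} \ge \eta_1\eta_2$. Therefore
\begin{equation}\label{eq:lipschitz}
\abs{m_1 - m_2} \le \frac{\abs{z_1 - z_2}}{\eta_1\eta_2}.
\end{equation}
Taking $z_1 = z_2$ proves uniqueness.

Finally, put $\omega \bydef 1/s + z + F(s)$, so that $s$ is an exact solution at $z - \omega$. If $\abs{\omega} \le \eta/2$, then \eqref{eq:lipschitz} gives $\abs{s - m} \le 2\abs{\omega}/\eta^2$. Otherwise $\abs{s - m} \le 2/\eta \le 4\abs{\omega}/\eta^2$.
\end{proof}

\end{document}
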